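# THE GRAPH FORM OF THE SEQUENTIAL FORMULA FOR SUBDIFFERENTIALS OF MULTI-COMPOSED FUNCTIONS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential formula of Laghdir, Dali and Moustaid for multi-composed convex functions uses nearby points of the epigraphs of the inner mappings. We ask when these points can be taken on the graphs. In reflexive spaces ordered by nonzero closed pointed cones, this is possible for all data if and only if each cone is normal, and has a bounded base whenever the corresponding mapping acts on an infinite-dimensional space. Otherwise there are data for which, whatever nets are used, the values of one mapping eventually stay at distance at least 1 from the required limit. We also obtain exact criteria for several classes of nonreflexive spaces, and prove that the positive cone of $c_0$ never causes an obstruction. Two applications are given.

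*2020 Mathematics Subject Classification.* 90C46, 90C25, 46B40.

*Key words and phrases.* Sequential subdifferential, multi-composed function, epi-closed mapping, Daniell cone, bounded base.

## 1. Introduction

Sequential calculus describes subgradients of sums and compositions of convex functions, without qualification conditions, through exact subgradients at nearby points (see [3, 8, 10, 11]). Motivated by multi-composed optimization [12], Laghdir, Dali and Moustaid [7] obtained such a formula for $f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p$, where the inner mappings are cone-convex and have closed epigraphs. They point out in [7, Remark 4.7] that many nets arising in their proof can be discarded. Each inner mapping $h$ nevertheless keeps two primal nets, $z_j\to\bar z$ and $y_j\to h(\bar z)$, with $y_j\ge h(z_j)$. The formula does not assert that the values $h(z_j)$ converge. In particular, it does not assert that the output of one mapping approaches the point at which the next one is subdifferentiated.

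One would like to take $y_j=h(z_j)$. This is immediate when $h$ is continuous, a case treated separately by Boţ, Csetnek and Wanka [3]. It also follows from a standard sandwich argument when the cone is normal and $h$ is lower semicontinuous in the sense of Penot and Théra [9]. For mappings that are only epi-closed, we know of no earlier criterion or counterexample.

This work has two purposes. The first is to determine the cones for which the improvement is possible. For a mapping on a nonzero finite-dimensional space, the exact condition is the sequential Daniell property, with no restriction on the target space. For a mapping on an infinite-dimensional space, it is the absence of what we call negligible sequences, provided that the target is reflexive, or is separable and contains no copy of $c_0$, or is ordered by a cone with a bounded base. In reflexive spaces this condition says that the cone has a bounded base. The second purpose is to show that the proviso cannot simply be dropped: the cone $c_0^+$ contains negligible sequences, yet suitable graph points always exist for it.

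The closest earlier result that we know belongs to vector optimization. Daniilidis, De Bernardi and Miglierina [5] showed that the norm version of the Arrow–Barankin–Blackwell theorem fails for $\ell^2_+$. Their example rests on the freedom to increase a remote coordinate, an idea that we also use in Proposition 3.6. Proposition 3.3 is an analogue for epigraphs of known results on strict maximality (see [4] and [5, Theorem 3.2]). The use of normal and Daniell cones for convex mappings is classical [2].

Section 2 fixes the notation and recalls the sum rule. Section 3 contains the positive results and counterexamples for one mapping. Section 4 treats multi-composed functions. Section 5 applies the results to optimality conditions in classical lattices and to cones defined by a norm.

## 2. Notation, definitions and preliminaries

All spaces are real Banach spaces, and products carry the maximum norm. An *ordering cone* is a nonzero closed convex cone $K\subseteq Y$ with $K\cap(-K)=\{0\}$. We write $y\le y'$ if $y'-y\in K$, and denote the dual cone by $K^*$. The symbol $\mathbf 1_n$ denotes the $n$th unit sequence.

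Let $\Gamma(Z,K)$ be the set of mappings $h:Z\to Y\cup\{+\infty\}$ whose epigraph
$$\operatorname{epi}h=\{(z,y)\in Z\times Y:\ z\in\operatorname{dom}h,\ h(z)\le y\}$$
is nonempty, closed and convex. These are the proper, $K$-convex, $K$-epi closed mappings. For $y^*\in K^*$, the function $y^*\circ h$ equals $+\infty$ outside $\operatorname{dom}h$. We write $\delta_C$ and $N_C$ for the indicator function and normal cone of a convex set $C$.

By [7, Lemma 4.5], for $(z,y)\in\operatorname{epi}h$ one has $(z^*,-y^*)\in N_{\operatorname{epi}h}(z,y)$ if and only if
$$y^*\in K^*,\qquad \langle y^*,y-h(z)\rangle=0,\qquad z^*\in\partial(y^*\circ h)(z).\tag{2.1}$$
Thus a normal at $(z,y)$ is also a normal at $(z,h(z))$, and takes the same value at both points.

Let $f$ be proper, convex and lower semicontinuous. A *subgradient net* for $f$ at $\bar x\in\operatorname{dom}f$ is a net $(x_j,x_j^*)$ such that
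$$x_j^*\in\partial f(x_j),\qquad \|x_j-\bar x\|\to0,\qquad f(x_j)-f(\bar x)-\langle x_j^*,x_j-\bar x\rangle\to0 .$$

**Theorem 2.1** ([10]; see also [7, Corollary 3.3]). *Let $f_1,f_2$ be proper, convex, lower semicontinuous and finite at $\bar x$. Then $x^*\in\partial(f_1+f_2)(\bar x)$ if and only if there are subgradient nets $(x_{i,j},x^*_{i,j})_{j\in J}$ for $f_i$ at $\bar x$, $i=1,2$, such that $x^*_{1,j}+x^*_{2,j}\to x^*$ weak-star.*

An ordering cone $K$ is *normal* if there is $\nu\ge1$ such that $0\le a\le b$ implies $\|a\|\le\nu\|b\|$. It is *Daniell* if every decreasing sequence with infimum $0$ converges to $0$ in norm. It has a *bounded base* if some $e^*\in Y^*$ satisfies $\langle e^*,k\rangle\ge\|k\|$ on $K$.

**Definition 2.2.** A sequence $(k_n)$ of unit vectors of $K$ is *negligible* if for every $u\in Y\setminus K$ there is $y^*\in K^*$ with
$$\limsup_n\,\langle y^*,u+k_n\rangle<0 .$$

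Subsequences of negligible sequences are negligible. By separation, every weakly null sequence of unit vectors of $K$ is negligible. The following facts are essentially classical.

**Lemma 2.3.** *Let $K\subseteq Y$ be an ordering cone.*

1. *If $K$ has a bounded base, it is Daniell. If $K$ is Daniell, it is normal.*
2. *If $K$ is normal and $Y$ contains no copy of $c_0$, then every series in $K$ with bounded partial sums converges, and $K$ is Daniell.*
3. *If $Y$ is reflexive, then $K$ has a bounded base if and only if it contains no negligible sequence.*

*Proof.* Since $K$ is closed, the limit of a convergent decreasing sequence is its infimum.

(1) If $K$ has a bounded base, a decreasing sequence $(d_n)$ in $K$ is Cauchy, because $\|d_n-d_m\|\le\langle e^*,d_n-d_m\rangle$ for $m\ge n$. If $K$ is not normal, choose $0\le a_n\le b_n$ with $\|a_n\|\ge1$ and $\|b_n\|\le2^{-n}$, and put $r_n=\sum_{m\ge n}b_m$. The sequence $r_1\ge r_2+a_1\ge r_2\ge r_3+a_2\ge\cdots$ has infimum $0$ and does not tend to $0$.

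(2) By normality, all finite subsums of such a series are uniformly bounded. The series is therefore weakly unconditionally Cauchy, and in a space without $c_0$ such series converge [1]. For a decreasing sequence $(d_n)$ in $K$, apply this to $\sum(d_n-d_{n+1})$.

(3) A negligible sequence has a subsequence converging weakly to some $k\in K$. If $k\ne0$, Definition 2.2 fails for $u=-k$. Hence $k=0$, which a bounded base excludes.

Conversely, suppose there is no negligible sequence. By the Eberlein–Šmulian theorem, the weak closure of the set of unit vectors of $K$ is a weakly compact subset of $K\setminus\{0\}$. It is covered by finitely many sets $\{y^*>1\}$ with $y^*\in K^*$. The sum of these functionals serves as $e^*$. □

## 3. Graph points for one cone-convex mapping

In this section $Z\neq\{0\}$ and $K\subseteq Y$ is an ordering cone. For $h\in\Gamma(Z,K)$ we write $E=\operatorname{epi}h$. After a translation, the reference point of the graph is the origin, that is, $h(0)=0$.

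**Definition 3.1.** The pair $(Z,K)$ has *property* (G) if the following holds for every $h\in\Gamma(Z,K)$ with $h(0)=0$, every subgradient net $(w_j,w_j^*)$ for $\delta_E$ at $0$, every finite $A\subseteq Z\times Y$ and every $\varepsilon>0$. For all sufficiently large $j$, there are a point $w$ of the graph of $h$ and $w^*\in N_E(w)$ such that
$$\|w\|<\varepsilon,\qquad \langle w^*,w\rangle<\varepsilon,\qquad |\langle w^*-w_j^*,\xi\rangle|<\varepsilon\quad(\xi\in A).\tag{3.1}$$
The pair has *vanishing slack* if, for every such $h$, the conditions $(z_n,y_n)\in E$ and $(z_n,y_n)\to0$ imply $h(z_n)\to0$.

In (3.1) we always have $\langle w^*,w\rangle\ge0$, because $0\in E$. By (2.1), vanishing slack implies (G): lower $w_j$ to the graph and keep $w_j^*$.

### 3.1. Two sufficient conditions

**Proposition 3.2.** *If $\dim Z<\infty$ and $K$ is Daniell, then $(Z,K)$ has vanishing slack.*

*Proof.* Take $e$ in the relative interior of $\operatorname{dom}h$ and put
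$$d(t)=\frac{t\,h(e)-h(te)}{1-t}\in K\qquad(0<t<1).$$
For $s<t$, convexity between $se$ and $e$ gives $d(s)\le d(t)$. Suppose $u\le d(1/m)$ for all $m\ge2$. Then $(te,\,th(e)-(1-t)u)\in E$ for $t=1/m$, so $(0,-u)\in E$ and $u\le0$. Thus $\inf_m d(1/m)=0$, and $d(1/m)\to0$.

Let $(z_n,y_n)\in E$ tend to $0$. Fix $t=1/m$ and set $e_n=e-\frac{1-t}{t}z_n$. Choose a basis $(v_l)$ of the span of $\operatorname{dom}h$ with $e\pm v_l\in\operatorname{dom}h$. For large $n$, the point $e_n$ is a convex combination of $e$ and the $e\pm v_l$, in which the weight of $e$ tends to $1$. Hence $h(e_n)\le b_n$ for some $b_n\to h(e)$. Since $te=(1-t)z_n+te_n$,
$$0\le y_n-h(z_n)\le y_n+\frac{t\,b_n-h(te)}{1-t}\longrightarrow d(t).$$
By normality, $\limsup_n\|y_n-h(z_n)\|\le\nu\|d(1/m)\|$. Now let $m\to\infty$. □

**Proposition 3.3.** *If $K$ contains no negligible sequence, then $(Z,K)$ has vanishing slack for every $Z$.*

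*Proof.* Otherwise there are $h$, $\delta>0$ and $(z_n,y_n)\in E$ tending to $0$ such that $s_n=y_n-h(z_n)$ has norm at least $\delta$. With $k_n=s_n/\|s_n\|$ we have $(z_n,y_n-\delta k_n)\in E$.

Let $u\notin K$. Then $(0,\delta u)\notin E$, so there are $z^*,y^*$ and $\gamma>0$ with
$$\langle z^*,z\rangle+\langle y^*,y\rangle\ge\delta\langle y^*,u\rangle+\gamma\qquad((z,y)\in E).$$
Since $\{0\}\times K\subseteq E$, we have $y^*\in K^*$. Substituting $(z_n,y_n-\delta k_n)$ gives $\limsup_n\langle y^*,u+k_n\rangle\le-\gamma/\delta$. So $(k_n)$ is negligible, a contradiction. □

### 3.2. Two counterexamples

A single net with nonvanishing slack does not refute (G), since a better net might exist. We construct mappings that exclude all nets at once.

Given $k\in K\setminus\{0\}$, a *$k$-obstruction* is a mapping $h\in\Gamma(Z,K)$ with $h(0)=0$ such that
$$y^*\in K^*,\quad\langle y^*,k\rangle>0,\quad\partial(y^*\circ h)(z)\ne\emptyset\quad\Longrightarrow\quad\|h(z)\|\ge1.\tag{3.2}$$

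**Proposition 3.4.** *If $K$ is not Daniell, there is a $k$-obstruction on $Z$ for every $k\in K\setminus\{0\}$. If $Z$ carries an ordering cone $Q$, the obstruction can be chosen nondecreasing on its domain.*

*Proof.* There are $c>0$ and a decreasing sequence $(d_n)$ with infimum $0$ and $\|d_n\|\ge c$. Put $v_n=d_n/\|d_n\|$. The identity
$$2v_l=(v_l+v_m)+(v_l+v_n)-(v_m+v_n)$$
shows that these three sums cannot all have norm less than $2/3$. By Ramsey's theorem, we may pass to a subsequence for which $\|v_m+v_n\|\ge2/3$ whenever $m\ne n$. For $\alpha\ge\beta\ge0$,
$$\|\alpha v_m+\beta v_n\|\ge\max\{\alpha-\beta,\ \tfrac23\alpha-(\alpha-\beta)\}\ge\tfrac13\alpha\ge\tfrac16(\alpha+\beta).$$
Hence every convex combination of $d_m$ and $d_{m+1}$ has norm at least $c/6$.

Let $b_n=d_n-d_{n+1}\in K$. Choose $1=t_1>t_2>\cdots$ tending to $0$ with $t_m\|\sum_{n<m}b_n/t_n\|\le1/m$. For $0<t\le1$ define
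$$P(t)=d_1-\sum_{n}(1-t/t_n)^+\,b_n .$$
The sum is locally finite, so $P$ is continuous, $K$-concave and nondecreasing. For $t_{m+1}\le t\le t_m$,
$$P(t)=\Big(1-\frac t{t_m}\Big)d_{m+1}+\frac t{t_m}\,d_m+t\sum_{n<m}\frac{b_n}{t_n},\tag{3.3}$$
and the last term has norm at most $1/m$. In particular $P(t)\ge0$, and there is $t_*\in(0,1]$ with $\|P(t)+\sqrt t\,k\|\ge c/12$ on $(0,t_*]$.

Choose $e\in Z\setminus\{0\}$, with $e\notin Q$ if $Q$ is given. Put
$$h(0)=0,\qquad h(te)=-P(t)-\sqrt t\,k\quad(0<t\le t_*),$$
and $h=+\infty$ elsewhere. For $0<s<t'<t$, concavity and $P(s)\ge0$ give $P(t')\ge\frac{t'-s}{t-s}P(t)$. Letting $s\to0$ yields the convexity inequality involving the origin, so $h$ is $K$-convex.

To prove that $E$ is closed, it suffices to consider $s_l\downarrow0$ and $h(s_le)\le y_l\to y$. By (3.3), $-y\le d_m$ for every $m$. Hence $y\ge0=h(0)$.

If $y^*\in K^*$ and $\langle y^*,k\rangle>0$, then $\langle y^*,h(te)\rangle\le-\sqrt t\,\langle y^*,k\rangle$, so $\partial(y^*\circ h)(0)=\emptyset$. Therefore $(12/c)h$ is a $k$-obstruction. Finally, $te-se\in Q$ forces $t\le s$, and then $h(se)\le h(te)$. □

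For the second construction we need the following lemma.

**Lemma 3.5.** *Let $K$ be normal and contain a negligible sequence $(k_n)$. Assume that $(k_n)$ is not weakly null, or that $Y$ is reflexive, or that $Y$ is separable and contains no copy of $c_0$. After passing to a subsequence, there are $c>0$ and a compact convex set $D\subseteq[0,1]^{\mathbb N}$ containing $0$ such that $St=\sum_nt_nk_n$ converges for every $t\in D$, and*

(i) *if $t\in D$ and $\|St\|<c$, then $t+\frac12\mathbf 1_n\in D$ for all $n$;*

(ii) *the set $\{(t,y)\in D\times Y:\ y+St\in K\}$ is closed.*

*Proof.* Suppose first that $(k_n)$ is not weakly null. We may assume that $\langle e^*,k_n\rangle\ge1$ for some $e^*\in Y^*$ and all $n$. Take
$$D=\Big\{t\ge0:\ \sum_nt_n\le1\Big\},\qquad c=\frac1{2\|e^*\|}.$$
Then (i) follows from $\sum_nt_n\le\langle e^*,St\rangle$.

For (ii), let $(t^l,y_l)\to(t,y)$ with $y_l+St^l\in K$. For $y^*\in K^*$ and every $N$,
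$$0\le\langle y^*,y_l\rangle+\sum_{n\le N}t^l_n\langle y^*,k_n\rangle+\sup_{n>N}\langle y^*,k_n\rangle .$$
Letting $l\to\infty$ and then $N\to\infty$, we obtain $\limsup_n\langle y^*,y+St+k_n\rangle\ge0$ for all $y^*\in K^*$. Negligibility gives $y+St\in K$.

Suppose now that $(k_n)$ is weakly null. We choose a countable set $\Lambda\subseteq Y^*$ as follows. If $Y$ is reflexive, the restrictions of $\Lambda$ are to be norm dense in the dual of $Y'=\overline{\operatorname{span}}\{k_n\}$. Otherwise $Y$ is separable, and the Lindelöf property of $Y\setminus K$ gives a countable $\Lambda\subseteq K^*$ with $K=\bigcap_{y^*\in\Lambda}\{y^*\ge0\}$. By a diagonal argument, we may assume that $\sum_n|\langle y^*,k_n\rangle|<\infty$ for each $y^*\in\Lambda$. Take
$$D=\Big\{t\in[0,1]^{\mathbb N}:\ \Big\|\sum_{n\le N}t_nk_n\Big\|\le1\ \text{ for all }N\Big\},\qquad c=\frac1{2\nu}.$$
The series $St$ converges by Lemma 2.3(2). If $\|St\|<c$, all its terms and partial sums have norm less than $1/2$, which gives (i).

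The function $t\mapsto\langle y^*,St\rangle$ is continuous on $D$ for $y^*\in\Lambda$. In the reflexive case it is then continuous for every $y^*\in Y^*$, because $S(D)$ is a bounded subset of $Y'$. In both cases, the set in (ii) is defined by a family of non-strict inequalities between continuous functions. □

**Proposition 3.6.** *Assume the hypotheses of Lemma 3.5 and $\dim Z=\infty$. For every $k\in K\setminus\{0\}$ there is a $k$-obstruction on $Z$ which is affine on a compact convex domain. If $Z$ carries an ordering cone $Q$, the obstruction can be chosen nondecreasing on its domain.*

*Proof.* Rescale $k$ so that $\|k\|=c/2$, and choose a normalized basic sequence $(e_n)$ in $Z$. The map $Tt=\sum_n4^{-n}t_ne_n$ is an affine homeomorphism of $D$ onto a compact set. Define
$$h(Tt)=-St-\Big(\sum_{n\ge1}2^{-n}t_n\Big)k\qquad(t\in D),$$
and $h=+\infty$ outside $T(D)$. By (ii), $h\in\Gamma(Z,K)$.

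Let $y^*\in K^*$, $\langle y^*,k\rangle>0$ and $z^*\in\partial(y^*\circ h)(Tt)$. If $\|St\|<c$, then (i) allows us to test the subgradient inequality at $T(t+\frac12\mathbf 1_n)$. This gives
$$4^{-n}\langle z^*,e_n\rangle\le-\langle y^*,k_n\rangle-2^{-n}\langle y^*,k\rangle .$$
Hence $\|z^*\|\ge2^n\langle y^*,k\rangle$ for all $n$, which is impossible. So $\|St\|\ge c$, and $(2/c)h$ is a $k$-obstruction.

Given $Q$, take a separable infinite-dimensional closed subspace $Z'\subseteq Z$. There are unit vectors $z_l^*\in Q^*$ with $Q\cap Z'=Z'\cap\bigcap_l\{z_l^*\ge0\}$. Since $Q$ is pointed, the subspace $Z'\cap\ker\sum_l2^{-l}z_l^*$ meets $Q$ only at $0$. Choose $(e_n)$ in this subspace. Distinct points of $\operatorname{dom}h$ are then incomparable, so $h$ is nondecreasing on its domain. □

### 3.3. The positive cone of $c_0$

The sequence $(\mathbf 1_n)$ is negligible in $c_0^+$, and the slack need not vanish when $\dim Z=\infty$. Indeed, with $T$ as above, put $h(Tt)=-t$ on $\{t\ge0:\sum t_n\le1\}$. Then $(T\mathbf 1_n,0)\in E$ tends to $0$, while $\|h(T\mathbf 1_n)\|=1$. We show that (G) holds nevertheless, by producing new base points and new normals.

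Fix $h\in\Gamma(Z,c_0^+)$ with $h(0)=0$. Let $W=Z\times c_0$, and let $\pi_n$ be the coordinate functionals of $c_0$. For $w=(z,y)$ put
$$q(w)=\max\{\|z\|,\|y^+\|\},\qquad\text{and}\qquad\mu(w)=\|h(z)^-\|\ \text{ if }w\in E.$$
The function $q$ is sublinear, $1$-Lipschitz and nondecreasing in $y$. On $E$ we have $\|w\|\le\max\{q(w),\mu(w)\}$.

**Lemma 3.7.** *Let $w=(z,y)\in E$, and let $G\subseteq Z$ be a finite-dimensional subspace.*

1. *If $w_l=(z_l,y_l)\in E$ and $q(w_l-w)\to0$, then $\liminf_l\pi_nh(z_l)\ge\pi_nh(z)$ for each $n$.*
2. *On each bounded subset of $G\cap\operatorname{dom}h$, the mapping $h$ is bounded below by an element of $c_0$.*
3. *If $\mu(w)<a$, there is $r>0$ such that $\mu(v)<a$ whenever $v\in E\cap(G\times c_0)$ and $q(v-w)\le r$.*

*Proof.* (1) Suppose that $\pi_nh(z_l)\le c$ along a subsequence. Replace the $n$th coordinate of $y+(y_l-y)^+$ by $c$. The resulting vectors dominate $h(z_l)$ and converge in norm. Since $E$ is closed, $\pi_nh(z)\le c$.

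(2) Let $e$ be a relative interior point of $G\cap\operatorname{dom}h$, and take a polytope in this set which is a relative neighbourhood of $e$. On the polytope, $h$ is at most the supremum $b\in c_0$ of its values at the vertices. For a fixed small $\lambda>0$, the point $e+\lambda(e-x)$ lies in the polytope for all $x$ in the given bounded set. Convexity yields $\lambda h(x)\ge(1+\lambda)h(e)-b$.

(3) Apply (2) to all sufficiently remote coordinates, and (1) to the finitely many others. □

Fix a finite set $A\subseteq W$, a number $\varepsilon>0$ and $v^*\in W^*$, and put
$$V=\{w^*\in W^*:\ |\langle w^*-v^*,\xi\rangle|<\varepsilon\ \text{ for all }\xi\in A\}.$$
Call $w\in E$ *admissible* if $q(w)<\varepsilon$, $\mu(w)<\varepsilon$, and there are a finite-dimensional subspace $H\supseteq A\cup\{w\}$ and a functional $w^*\in V\cap N_{E\cap H}(w)$ with $\langle w^*,w\rangle<\varepsilon$.

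**Lemma 3.8.** *If an admissible point exists, then there are a point $w$ of the graph of $h$ and $w^*\in V\cap N_E(w)$ with $\|w\|<\varepsilon$ and $\langle w^*,w\rangle<\varepsilon$.*

*Proof.* Suppose that the conclusion is false. We first prove the following claim.

*Claim. If $w=(z,y)$ is admissible, $\mu(w)<a<\varepsilon$ and $r>0$, then there is an admissible $w'=(z',y')$ with $q(w'-w)\le r$, $\mu(w')=a$, and $\pi_ny'=-a$ for some $n$.*

*Step 1: a nearby point with a very negative coordinate.* Let $H$ and $w^*$ witness the admissibility of $w$, and let $G$ be the projection of $H$ on $Z$. Decrease $r$ so that Lemma 3.7(3) applies and $q(w)+r<\varepsilon$. Choose $\rho>0$ such that $\langle w^*,w\rangle+3\rho\varepsilon<\varepsilon$, and such that $V$ contains every functional whose restriction to $H$ is within $3\rho$ of $w^*|_H$. Choose $\delta>0$ with $\delta+2\delta/\rho\le r$.

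Apply Theorem 2.1 to $\delta_E+\delta_H$ at $w$. Normals to $H$ vanish on $H$, and $\dim H<\infty$. We therefore obtain $\tilde w=(\tilde z,\tilde y)\in E$ and $\ell\in N_E(\tilde w)$ such that, with $\sigma=\langle\ell,\tilde w\rangle$,
$$\|\tilde w-w\|\le\delta,\quad\|(\ell-w^*)|_H\|\le\rho,\quad\sigma\le\langle\ell,w\rangle+\delta,\quad\sigma\le\langle w^*,w\rangle+\rho\varepsilon .$$
Put $\hat w=(\tilde z,h(\tilde z))$. Then $\ell\in V\cap N_E(\hat w)$ and $\langle\ell,\hat w\rangle=\sigma<\varepsilon$. Moreover $q(\hat w-w)\le\delta$, so $q(\hat w)<\varepsilon$. Our supposition forces $\|\hat w\|\ge\varepsilon$. Hence $\pi_{n_0}h(\tilde z)\le-\varepsilon$ for some $n_0$.

*Step 2: a family of finite-dimensional problems.* By Lemma 3.7(2), there is $N\ge n_0$ such that
$$\pi_nh(x)>-a\quad\text{for } n>N,\ \ x\in(G+\mathbb R\tilde z)\cap\operatorname{dom}h,\ \ \|x\|\le\varepsilon.\tag{3.4}$$
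Let $H'$ be spanned by $H$, $\hat w$ and the vectors $(0,\mathbf 1_n)$, $n\le N$. The set
$$C=\{v\in E\cap H':\ q(v-w)\le r\}$$
is convex and contains $w$ and $\hat w$. It is compact by Lemma 3.7(2).

Choose $\beta=\sum_{n\le N}\beta_n\pi_n$ with $\beta_n>0$, $\sum\beta_n=1$, and $\beta_{n_0}$ so close to $1$ that $\langle\beta,h(\tilde z)\rangle<-a$. Write $v=(z_v,y_v)$, and take $\theta\in(0,\rho]$ with $\theta|\langle\beta,y_v-y\rangle|<\delta$ on $C$. For $\tau\ge0$, define continuous convex functions on $W$ by
$$\Psi(v)=\sigma-\langle\ell,v\rangle+\rho\,(q(v-w)-\delta)^+,$$
$$\Theta_\tau(v)=\Psi(v)+\theta\langle\beta,y_v\rangle+\tau\operatorname{dist}(z_v,G).$$
On $E$ we have $\Psi(v)\ge\rho(q(v-w)-\delta)^+\ge0$. Also $\Psi(\hat w)=0$ and $\Psi(w)\le\delta$.

Let $M_\tau$ be the nonempty convex set of minimizers of $\Theta_\tau$ on $C$. For $v\in M_\tau$, comparison with $w$ gives
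$$\Psi(v)+\tau\operatorname{dist}(z_v,G)<2\delta .\tag{3.5}$$
Thus $q(v-w)<r$, and by convexity $v$ minimizes $\Theta_\tau$ on all of $E\cap H'$. By (2.1), $-\ell$ is nondecreasing in $y_v$. So $\Theta_\tau$ is strictly increasing in each of the first $N$ coordinates of $y_v$, and consequently
$$\pi_ny_v=\pi_nh(z_v)\qquad(n\le N,\ v\in M_\tau).\tag{3.6}$$

*Step 3: an intermediate value argument.* Consider the continuous function $\chi(v)=\max_{n\le N}(-\pi_ny_v)$. For $v\in M_0$, comparison with $\hat w$ gives $\langle\beta,y_v\rangle<-a$, so $\chi(v)>a$. As $\tau\to\infty$, (3.5) shows that points of $M_\tau$ cluster at some $v\in C$ with $z_v\in G$. There $\chi(v)\le\mu(v)<a$, by the choice of $r$.

It follows that the sets
$$\{\tau:\ \chi(v)\ge a\text{ for some }v\in M_\tau\},\qquad\{\tau:\ \chi(v)\le a\text{ for some }v\in M_\tau\}$$
are nonempty. They cover $[0,\infty)$, and they are closed because $C$ is compact. So they have a common element $\tau$. Since $M_\tau$ is convex, it contains a point $w'=(z',y')$ with $\chi(w')=a$. We have $q(w')\le q(w)+r<\varepsilon$, and (3.4) and (3.6) give $\mu(w')=a$. In particular $\|w'\|<\varepsilon$.

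The optimality condition at $w'$ provides
$$w'^*=\ell-e^*-\tau(\zeta^*,0)\in N_{E\cap H'}(w'),$$
where $\|e^*\|\le\rho+\theta\le2\rho$ and $\zeta^*\in\partial\operatorname{dist}(\cdot,G)(z')$. Here $\zeta^*$ vanishes on $G$ and $\langle\zeta^*,z'\rangle\ge0$. Hence $\|(w'^*-w^*)|_H\|\le3\rho$, so $w'^*\in V$. Also $\langle w'^*,w'\rangle\le\sigma+2\rho\varepsilon<\varepsilon$. This proves the claim.

*Step 4: iteration.* Let $w_0=(z_0,y_0)$ be admissible, and choose $\mu(w_0)<a_1<a_2<\dots<\varepsilon$. The claim gives admissible points $w_m=(z_m,y_m)$ and indices $n_m$ with
$$\mu(w_m)=a_m,\qquad\pi_{n_m}y_m=-a_m,\qquad q(w_m-w_{m-1})\le r_m,$$
where $r_m>0$ may be chosen after $w_{m-1}$. Take $r_m\le2^{-m}a_1$. By Lemma 3.7(1), we can also take it so small that $\pi_nh(z_m)>-a_m$ for $n\le m$. Then $n_m>m$.

The sequence $(z_m)$ converges to some $z_\infty$. The vector $y_m+\sum_{l>m}(y_l-y_{l-1})^+$ dominates $h(z_l)$ for every $l\ge m$. Since $E$ is closed, $z_\infty\in\operatorname{dom}h$ and this vector dominates $h(z_\infty)$. Therefore
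$$\pi_{n_m}h(z_\infty)\le-a_m+2^{-m}a_1\le-a_1/2\qquad(m\ge1),$$
which contradicts $h(z_\infty)\in c_0$. □

**Theorem 3.9.** *The pair $(Z,c_0^+)$ has property* (G) *for every Banach space $Z$.*

*Proof.* Let $h$, $(w_j,w_j^*)$, $A$ and $\varepsilon$ be as in Definition 3.1. Then $\sigma_j=\langle w_j^*,w_j\rangle=\sup_Ew_j^*$ tends to $0$. Put $H=\operatorname{span}A$, and fix $\rho>0$ with $\rho\|\xi\|<\varepsilon$ for all $\xi\in A$.

The function $\langle w_j^*,v\rangle-\rho\|v\|$ attains its maximum on $E\cap H$ at a point $v_j$ with $\|v_j\|\le\sigma_j/\rho$. For some subgradient $e_j^*$ of the norm at $v_j$,
$$w_j^*-\rho e_j^*\in N_{E\cap H}(v_j),\qquad\langle w_j^*-\rho e_j^*,v_j\rangle\le\sigma_j .$$
By Lemma 3.7(3) at the origin, $\mu(v_j)<\varepsilon$ for all large $j$. So, for all large $j$, the point $v_j$ is admissible with $v^*=w_j^*$. Lemma 3.8 now gives (3.1). □

## 4. The graph formula for multi-composed convex functions in Banach spaces

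Let $p\ge2$ and $X\ne\{0\}$, and let $Y_0,\dots,Y_p$ carry ordering cones $K_0,\dots,K_p$. We write $h_0$ for $\psi$, and put
$$Z_0=Z_p=X,\qquad Z_i=Y_{i+1}\quad(1\le i\le p-1).$$
We study $\Phi=f+\varphi\circ h_0+g\circ h_1\circ\dots\circ h_p$. By *data* we mean functions and mappings that satisfy the hypotheses of [7]:

- $f,\varphi,g$ are proper, convex and lower semicontinuous on $X,Y_0,Y_1$, respectively;
- $h_i\in\Gamma(Z_i,K_i)$ for $0\le i\le p$;
- $\varphi,g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains;
- $h_0(\operatorname{dom}h_0)\subseteq\operatorname{dom}\varphi$, $h_1(\operatorname{dom}h_1)\subseteq\operatorname{dom}g$, and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ for $2\le i\le p$.

For $\bar x\in\operatorname{dom}\Phi$, set $\bar z_0=\bar z_p=\bar x$, $\bar y_i=h_i(\bar z_i)$, and $\bar z_i=\bar y_{i+1}$ for $1\le i\le p-1$.

A *certificate* for $x^*$ at $\bar x$ consists of the following subgradient nets, on a common directed set:

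- $(x_j,x_j^*)$ for $f$ at $\bar x$, $(a_j,a_j^*)$ for $\varphi$ at $\bar y_0$, and $(u_j,u_j^*)$ for $g$ at $\bar y_1$;
- $\big((z_{i,j},y_{i,j}),(z^*_{i,j},-y^*_{i,j})\big)$ for $\delta_{\operatorname{epi}h_i}$ at $(\bar z_i,\bar y_i)$, $0\le i\le p$.

They are required to satisfy, in the weak-star topologies,
$$\begin{gathered}x_j^*+z^*_{0,j}+z^*_{p,j}\to x^*,\qquad a_j^*-y^*_{0,j}\to0,\\ u_j^*-y^*_{1,j}\to0,\qquad z^*_{i-1,j}-y^*_{i,j}\to0\quad(2\le i\le p).\end{gathered}\tag{4.1}$$

In view of (2.1), Theorem 4.6 of [7] states that $x^*\in\partial\Phi(\bar x)$ if and only if $x^*$ has a certificate at $\bar x$. We call a certificate *graphical* if $y_{i,j}=h_i(z_{i,j})$ for all $i$ and $j$. We say that *the graph formula holds* for the given spaces and cones if, for all data and all $\bar x\in\operatorname{dom}\Phi$, every $x^*\in\partial\Phi(\bar x)$ has a graphical certificate.

Two lemmas connect this question with Section 3.

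**Lemma 4.1.** *If every pair $(Z_i,K_i)$ has property* (G), *the graph formula holds.*

*Proof.* Start with a certificate indexed by $J$. Consider the tuples $(j,A_0,\dots,A_p,\varepsilon)$, with $A_i\subseteq Z_i\times Y_i$ finite and $\varepsilon>0$. Direct them by increasing $j$ and $A_i$ and decreasing $\varepsilon$.

For each tuple, choose $j'\ge j$ so large that Definition 3.1 applies to all the translated mappings $h_i$. Keep the terms of index $j'$ for $f,\varphi,g$. For each $h_i$, use the graph point and the normal given by (3.1). These are again subgradient nets. The new normals differ from those of index $j'$ by weak-star null nets, so (4.1) is preserved. □

**Lemma 4.2.** *Fix $i$ and $k\in K_i\setminus\{0\}$. Let $h\in\Gamma(Z_i,K_i)$ be a $k$-obstruction, nondecreasing on its domain if $1\le i\le p-1$. Then there are data with $h_i=h$ and $0\in\partial\Phi(0)$ such that every certificate for $0$ at $0$ satisfies*
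$$\|h_i(z_{i,j})-\bar y_i\|\ge1\qquad\text{for all large }j.\tag{4.2}$$
*In particular, the graph formula fails.*

*Proof.* For each $l$ choose $\kappa_l\in K_l$ and $\kappa_l^*\in K_l^*$ with $\langle\kappa_l^*,\kappa_l\rangle=1$, taking $\kappa_i=k$. Let $f=\delta_{\{0\}}$ and $h_i=h$. If $i=0$, take $\varphi=\kappa_0^*$. If $i\ge1$, take
$$g=\kappa_1^*,\qquad h_l(y)=\langle\kappa^*_{l+1},y\rangle\,\kappa_l\quad(1\le l<i).$$
Let all remaining functions and mappings be identically zero. These are data with $\Phi=\delta_{\{0\}}$ and $\bar y_l=0$ for all $l$.

Consider any certificate. If $i=0$, then (4.1) gives $\langle y^*_{0,j},k\rangle\to1$. If $i\ge1$, it gives $\langle y^*_{1,j},\kappa_1\rangle\to1$. For $1\le l<i$, (2.1) yields $z^*_{l,j}=\langle y^*_{l,j},\kappa_l\rangle\kappa^*_{l+1}$. Induction with (4.1) then gives $\langle y^*_{i,j},k\rangle\to1$. In both cases, (2.1) and (3.2) imply (4.2). □

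We can now state the main result.

**Theorem 4.3.** *Suppose that each index $i\in\{0,\dots,p\}$ falls under one of the following cases:*

(a) *$\dim Z_i<\infty$;*

(b) *$\dim Z_i=\infty$, and $Y_i$ is reflexive, or $Y_i$ is separable and contains no copy of $c_0$, or $K_i$ has a bounded base;*

(c) *$Y_i=c_0$ and $K_i=c_0^+$.*

*Then the following statements are equivalent:*

1. *the graph formula holds;*
2. *$K_i$ is Daniell for every $i$ in case* (a), *and contains no negligible sequence for every $i$ in case* (b).

*If statement 2 fails at an index $i$, there are data with $0\in\partial\Phi(0)$ for which every certificate for $0$ at $0$ satisfies* (4.2).

*Proof.* Assume statement 2. Each pair $(Z_i,K_i)$ has property (G), by Proposition 3.2, Proposition 3.3 or Theorem 3.9. Lemma 4.1 gives statement 1.

Suppose that statement 2 fails at $i$. If $K_i$ is not Daniell, Proposition 3.4 supplies an obstruction. Otherwise $i$ is in case (b), and $K_i$ is normal and contains a negligible sequence. If $K_i$ has a bounded base, this sequence is not weakly null. Thus the hypotheses of Lemma 3.5 hold under each alternative in (b), and Proposition 3.6 supplies an obstruction. In either case the obstruction can be taken nondecreasing on its domain when this is required, and Lemma 4.2 applies. □

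Combining the theorem with Lemma 2.3 settles the reflexive case.

**Corollary 4.4.** *Let $Y_0,\dots,Y_p$ be reflexive. The graph formula holds if and only if every $K_i$ is normal, and $K_i$ has a bounded base whenever $\dim Z_i=\infty$.*

**Remark 4.5.** When statement 2 holds and only cases (a) and (b) occur, every certificate becomes graphical on replacing $y_{i,j}$ by $h_i(z_{i,j})$. The index set and the multipliers do not change. So the version with sequences and strong limits mentioned in [7, Remark 4.8] improves in the same way.

**Remark 4.6.** By Proposition 3.4 and Lemma 4.2, the Daniell property of every $K_i$ is necessary in all Banach spaces. Our results leave one situation undecided. In it, $\dim Z_i=\infty$, the cone $K_i\neq c_0^+$ is Daniell, it has negligible sequences and all of them are weakly null, and $Y_i$ is a nonreflexive space that is nonseparable or contains $c_0$.

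## 5. Applications

We apply the results first to optimality conditions in classical lattices, and then to cones defined by a norm.

### 5.1. Sequential optimality conditions in classical lattices

Consider the problem
$$(P)\qquad\inf_{x\in C}\,(g\circ h_1\circ\dots\circ h_p)(x),$$
where $C\subseteq X$ is nonempty, closed and convex, and $g,h_1,\dots,h_p$ are as in Section 4. Take $f=\delta_C$, $Y_0=\mathbb R$, $K_0=\mathbb R_+$, $\varphi=0$ and $h_0=0$. A point $\bar x\in\operatorname{dom}\Phi$ solves $(P)$ exactly when $0$ has a certificate at $\bar x$.

**Theorem 5.1.** *Let each of $Y_1,\dots,Y_p$ be one of $\mathbb R^m$, $c_0$, $C[0,1]$, $\ell^r$ or $L^r[0,1]$, $1\le r\le\infty$, with its usual order. Every solution of every problem $(P)$ has a graphical certificate for $0$ if and only if each $i\in\{1,\dots,p\}$ satisfies one of the following:*

- *$Y_i$ is $\mathbb R^m$ or $c_0$;*
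- *$Y_i$ is $\ell^r$ or $L^r[0,1]$ with $r<\infty$, and $\dim Z_i<\infty$.*

*Proof.* The cone $\mathbb R^m_+$ has no negligible sequence by Lemma 2.3(3), and $c_0^+$ is covered by Theorem 3.9. The cones of $C[0,1]$, $\ell^\infty$ and $L^\infty$ are not Daniell. This is shown by the functions $t^n$, the indicators of $\{n,n+1,\dots\}$ and the indicators of $[0,1/n]$, respectively.

For $r<\infty$, the cones of $\ell^r$ and $L^r$ are Daniell by dominated convergence. Let $(k_n)$ be disjointly supported positive unit vectors. For $r>1$ they are weakly null, hence negligible. For $r=1$ they are also negligible: given $u\not\ge0$, take for $y^*$ the indicator of $\{u<0\}\setminus\bigcup_{n\ge N}\{k_n>0\}$ with $N$ large.

The result follows from Theorem 4.3 and Remark 4.6, since for $i\ge1$ the data of Lemma 4.2 define a problem $(P)$. □

**Example 5.2.** Let $p=2$ and $X=Y_1=Y_2=\ell^2$ with the usual order. Let $g$ be the first coordinate, $h_1$ the identity, and $C=\{x:\sum2^{-n}x_n\le0\}$. Define
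$$h_2(x)=-\Big(\sum_n2^nx_n,\ 4x_1,\ 4^2x_2,\ 4^3x_3,\dots\Big)$$
on the compact set $\{x\ge0:\sum16^nx_n^2\le1\}$, and $h_2=+\infty$ elsewhere. On its domain $h_2$ is affine and norm-to-weak continuous. So it is epi-closed, and all its scalarizations are lower semicontinuous. The only feasible point, $0$, solves $(P)$.

In any certificate, the first coordinate of $y^*_{2,j}$ tends to $1$. If $x\in\operatorname{dom}h_2$ and $\sum16^nx_n^2<1$, then $x+\eta4^{-n}\mathbf 1_n\in\operatorname{dom}h_2$ for some $\eta>0$ and all $n$. As in Proposition 3.6, this excludes subgradients of $y^*_{2,j}\circ h_2$ at $x$ for large $j$. Hence $\|h_2(z_{2,j})\|\ge1$ eventually, although $h_2(0)=0$.

### 5.2. Cones defined by a norm

For a nonzero Banach space $U$, let
$$K_U=\{(s,x)\in\mathbb R\times U:\ \|x\|\le s\}.$$
This ordering cone has a bounded base. Following Godefroy [6], $U$ is *octahedral* if for each finite-dimensional subspace $F$ and each $\eta>0$ there is a unit vector $v$ with
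$$\|x+\lambda v\|\ge(1-\eta)(\|x\|+|\lambda|)\qquad(x\in F,\ \lambda\in\mathbb R).$$

**Lemma 5.3.** *If $U$ is separable, then $K_U$ contains a negligible sequence if and only if $U$ is octahedral.*

*Proof.* The unit vectors of $K_U$ are the pairs $(1,v)$ with $\|v\|\le1$. Let $(1,v_n)$ be negligible. For $s<\|x\|$ we have $(s+1,x+v_n)\notin K_U$ for large $n$. Hence $\|x+v_n\|\to\|x\|+1$ for every $x$. By homogeneity, $\|x+\lambda v_n\|\to\|x\|+|\lambda|$. The convergence is uniform on compact sets, since these functions of $(x,\lambda)$ are equi-Lipschitz. As $\|v_n\|\to1$, the space $U$ is octahedral.

The converse uses the standard construction of $\ell^1$-sequences in octahedral spaces. Let $(x_m)$ be dense in $U$. Choose $v_n$ corresponding to $F=\operatorname{span}\{x_1,\dots,x_n,v_1,\dots,v_{n-1}\}$ and $\eta=2^{-n}$, and put $\gamma_N=\prod_{n\ge N}(1-2^{-n})$. For $N\ge m$ and finitely many nonzero $\lambda_n$,
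$$\Big\|\lambda x_m+\sum_{n\ge N}\lambda_nv_n\Big\|\ge\gamma_N\Big(|\lambda|\,\|x_m\|+\sum_{n\ge N}|\lambda_n|\Big).$$
By the Hahn–Banach theorem, there is $v^*$ with $\|v^*\|\le1$, $\langle v^*,x_m\rangle=\gamma_N\|x_m\|$, and $\langle v^*,v_n\rangle=\gamma_N$ for $n\ge N$. Then $y^*=(1,-v^*)\in K_U^*$, and for $n\ge N$,
$$\langle y^*,(s,x)+(1,v_n)\rangle\le s+1-\gamma_N(\|x_m\|+1)+\|x-x_m\|.$$
If $s<\|x\|$, the right side is negative when $x_m$ is close to $x$ and $N$ is large. So $(1,v_n)$ is negligible. □

**Theorem 5.4.** *Let $Y_i=\mathbb R\times U_i$ and $K_i=K_{U_i}$, where $U_0,\dots,U_p$ are nonzero separable Banach spaces. The graph formula holds if and only if there is no index $i$ for which $\dim Z_i=\infty$ and $U_i$ is octahedral.*

*Proof.* Each $K_i$ has a bounded base and is therefore Daniell. Apply Theorem 4.3 and Lemma 5.3. □

**Remark 5.5.** The space $\ell^1$ is octahedral. The isomorphic space $\mathbb R\oplus_\infty\ell^1$ is not, as one sees by testing $x=(1,0)$ and $\lambda=\pm1$. Thus the graph formula fails when every $U_i$ is $\ell^1$, and holds when every $U_i$ is $\mathbb R\oplus_\infty\ell^1$. Together with Theorem 3.9, this shows that for mappings on infinite-dimensional spaces with nonreflexive targets, a bounded base is neither sufficient nor necessary.
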